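# The Cone Generated by δ-Passive Learning Rules in Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** δ-passivity certifies that a learning rule reaches Nash equilibrium in contractive population games, and recent work has found convex cones of hybrid rules with this property. We ask which behaviors can be obtained by mixing arbitrary δ-passive rules. With two strategies, every finite mixture is again δ-passive. With three or more, a continuous evolutionary dynamics is a limit of finite mixtures if and only if it is the payoff gradient of a nonnegative function that vanishes at zero payoffs. Here limits are uniform on compact sets of interior population states and payoffs. In particular, the replicator rule, which is the standard example of a rule that is not δ-passive, is such a limit, and even its switching rates can be approximated. As an application, consider an affine strictly contractive game with an interior equilibrium. All mixtures of regular, positively correlated δ-passive rules converge in this game if and only if it is a potential game.

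## 1 Introduction

In a population game, many agents repeatedly revise their strategies according to a learning rule. Hofbauer and Sandholm [5] showed that several classes of rules converge to Nash equilibrium in contractive games. Fox and Shamma [3] traced this to a property of the rule alone, δ-passivity, which also gives convergence under many dynamic payoff mechanisms. Real agents are unlikely to follow a single rule, which led Sandholm [12] to consider hybrids that draw one of several rules at each revision.

### 1.1 Studying Mixtures of δ-Passive Rules

The closest earlier work is that of Certório, Chang, Martins, Nuzzo and Shoukry [2]. They extend δ-passivity to discontinuous rules and study hybrids of best response, separable excess payoff target and impartial pairwise comparison rules. They prove that two cones of such hybrids are δ-passive, and that all such hybrids are δ-passive when there are two strategies. Their program is to find convex cones *inside* the set of δ-passive rules.

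We look for the smallest closed convex cone that *contains* this set. It describes what can be inferred about a population from the sole knowledge that each rule its agents draw upon is δ-passive.

One might expect this cone to exclude imitation. The replicator dynamics is not δ-passive [10, Proposition III.5], and it has been treated by other notions of passivity [1], [6], [8]. Moreover, a δ-passive rule always moves a population away from an inferior pure strategy, whereas imitation never does. We show that this expectation is right for two strategies and, in the interior of the simplex, wrong for three or more. We are not aware of an earlier description of the cone.

### 1.2 Contributions and Structure of the Paper

For smooth storage functions, δ-passivity amounts to two conditions [10]. The first is linear: the dynamics is a gradient in the payoffs, a form of the integrability condition of [5]. The second is a quadratic dissipation inequality. Our main theorem states that, for three or more strategies, the second condition leaves no trace after mixing and passing to interior limits. The proof uses rapid oscillations that cancel on average, an idea borrowed from Nash's corrugations and Gromov's convex integration [9], [4]. No result of that theory is needed.

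The rules we construct lie outside the three classes of [2], so our results do not decide whether all hybrids of those classes are δ-passive.

The framework is in §2 and §3, and the problem is stated in §4. The results are in §5 and their proofs in §6, with the main estimate in the Appendix. In §7 we apply them to the commuting game of [2].

## 2 Framework and Problem Formulation

There is one population with $n\ge2$ strategies. Its state $x$ lies in the simplex $\mathbb X$, and $p\in\mathbb R^n$ is the payoff vector.

**Notation.** We write $\mathbb X^\circ$ for the relative interior of $\mathbb X$, and set
$$\mathbb X_d=\{x\in\mathbb X:\min_h x_h\ge d\},\qquad \mathbb{TX}=\{z:\mathbf 1^\top z=0\}.$$
The vectors $e_i$ form the standard basis, $|\cdot|$ is the Euclidean norm, and $\hat p=p-(x^\top p)\mathbf 1$. The best response set is $\mathfrak B(p)=\arg\max_{z\in\mathbb X}p^\top z$, and $\mathbb D$ is the set of payoff vectors with two equal entries. The gradients in $x$ and $p$ are $\partial_x$ and $\partial_p$. Gradients in $x$ are only ever paired with vectors in $\mathbb{TX}$.

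### 2.1 Learning Rules

A *learning rule* is a locally bounded map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R^{n\times n}_{\ge0}$ that is Lipschitz in $x$ for each $p$ and continuous on $\mathbb X\times(\mathbb R^n\setminus\mathbb D)$. The entry $\mathcal T_{ij}$ is the rate of switching from $i$ to $j$. The evolutionary dynamics model (EDM) of the rule is
$$\dot x=\mathcal V(x,p),\qquad \mathcal V_i=\sum_j\big(x_j\mathcal T_{ji}-x_i\mathcal T_{ij}\big).$$
The rule is *positively correlated* (PC) if $p^\top\mathcal V>0$ whenever $\mathcal V\ne0$.

### 2.2 Payoffs and Solutions

Payoff trajectories are locally absolutely continuous, and solutions are understood in Filippov's sense, as in [2]. We only use that solutions are locally absolutely continuous and satisfy the EDM at almost every time at which $\mathcal V$ is continuous at $(x(t),p(t))$.

A *game* is a Lipschitz map $\mathcal F:\mathbb X\to\mathbb R^n$ that sets $p=\mathcal F(x)$. A $C^1$ game is *contractive* if $z^\top D\mathcal F(x)z\le0$ for all $z\in\mathbb{TX}$, and *strictly contractive* if the inequality is strict for $z\neq0$.

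## 3 δ-Passivity and Nash Equilibrium Seeking

**Definition 1** ([2]). A rule is *δ-passive* if there are a locally Lipschitz storage function $\mathcal S\ge0$ and a continuous function $\mathcal P\ge0$, each vanishing exactly when $x\in\mathfrak B(p)$, such that along every solution, for every payoff trajectory,
$$\tfrac{d}{dt}\mathcal S(x,p)\le\dot x^\top\dot p-\mathcal P(x,p)\quad\text{for almost all }t.\tag{1}$$

The rules we construct satisfy the classical differential conditions of [10, Theorem III.3].

**Definition 2.** A rule is *regular* if it is locally Lipschitz and there is a $C^1$ function $\mathcal S\ge0$, vanishing exactly when $x\in\mathfrak B(p)$, such that
$$\partial_p\mathcal S=\mathcal V,\qquad \partial_x\mathcal S^\top\mathcal V<0\ \text{ whenever }x\notin\mathfrak B(p).\tag{2}$$

For a regular rule, $\mathcal V=0$ exactly when $x\in\mathfrak B(p)$, and the chain rule gives (1) with $\mathcal P=-\partial_x\mathcal S^\top\mathcal V$. Thus regular rules are δ-passive. In every $C^1$ contractive game they converge to the set of Nash equilibria, with Lyapunov function $\mathcal S(x,\mathcal F(x))$.

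## 4 Generalized Hybrid Rules and Main Problem

**Definition 3.** A *generalized hybrid* is a finite sum $\sum_k\alpha_k\mathcal T^k$ in which every $\alpha_k$ is positive and every *component* $\mathcal T^k$ is δ-passive.

Its EDM is $\sum_k\alpha_k\mathcal V^k$. The hybrids of [2] are special cases. Unless stated otherwise, *limit* means a limit that is uniform on compact subsets of $\mathbb X^\circ\times\mathbb R^n$.

> **Main Problem.** Determine the continuous dynamics that are limits of EDMs of generalized hybrids.

**Definition 4.** A continuous map $\mathcal V:\mathbb X^\circ\times\mathbb R^n\to\mathbb{TX}$ is *integrable* if $\mathcal V=\partial_p\mathcal S$ for a function $\mathcal S$ with $\mathcal S(x,0)=0$. This function is the *primitive* of $\mathcal V$, and it equals
$$\mathcal S(x,p)=\int_0^1p^\top\mathcal V(x,sp)\,ds.\tag{3}$$

## 5 Main Results

**Theorem 1.** *Let $n\ge3$ and let $\mathcal V:\mathbb X^\circ\times\mathbb R^n\to\mathbb{TX}$ be continuous.*

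*(a) $\mathcal V$ is a limit of EDMs of generalized hybrids if and only if it is integrable with a nonnegative primitive.*

*(b) $\mathcal V$ is a limit of EDMs of generalized hybrids with PC components if and only if it is integrable and $p^\top\mathcal V\ge0$.*

*In both cases the components can be taken to be regular.*

Apart from continuity, the theorem places no restriction on how $\mathcal V$ depends on the population state.

**Example 1.** The rule $\mathcal T_{ij}=f_j(x)[\hat p_j]_+$ satisfies (b) for any nonnegative Lipschitz functions $f_j$. Its primitive is $\frac12\sum_jf_j(x)[\hat p_j]_+^2$.

Theorem 1 concerns net flows, and these might result from large opposing flows that cancel. For rules based on payoff differences, the switching rates themselves can be approximated.

**Theorem 2.** *Let $n\ge3$, and let $\mathcal T_{ij}(x,p)=\tau_{ij}(x,p_j-p_i)$, where each $\tau_{ij}:\mathbb X\times\mathbb R\to[0,\infty)$ is continuous and vanishes when its second argument is nonpositive. Then the matrix $\mathcal T$ is a limit of generalized hybrids with regular PC components.*

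**Example 2.** Theorem 2 covers the replicator rule $x_j[p_j-p_i]_+$, the conformist rules $x_j^\gamma[p_j-p_i]_+$ with $\gamma>1$, and the pairwise comparison rules with strategy-dependent revision rates studied in [7].

The assumption $n\ge3$ is necessary. The next result extends [2, Theorem 3] from the three classes considered there to all δ-passive rules.

**Theorem 3.** *If $n=2$, every generalized hybrid is δ-passive, with $\mathcal S=\sum_k\alpha_k\mathcal S^k$ and $\mathcal P=\sum_k\alpha_k^2\mathcal P^k$. Moreover, the replicator dynamics is not a limit of EDMs of generalized hybrids.*

No fixed number of components suffices in Theorem 1.

**Proposition 1.** *Let $\mathcal V$ be a continuous limit of EDMs of generalized hybrids with at most $K$ components, and let $\mathcal S$ be its primitive. For every closed ball $E\subset\mathbb X^\circ$ of dimension $n-1$ and every $p$,*
$$\max_{x\in E}\mathcal S(x,p)\le K\max_{x\in\partial E}\mathcal S(x,p).$$

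For example, multiply the replicator dynamics by a nonzero, nonnegative bump function of $x$ supported inside $E$. The result satisfies Theorem 1(b), but violates this inequality for every $K$.

Finally, we determine when convergence survives mixing. An affine game $\mathcal F(x)=Mx+f$ is a *potential game* if $z^\top My=y^\top Mz$ for all $y,z\in\mathbb{TX}$.

**Theorem 4.** *Let $\mathcal F$ be an affine strictly contractive game with a Nash equilibrium $x^*\in\mathbb X^\circ$. The following are equivalent.*

*(a) $\mathcal F$ is a potential game.*

*(b) Under every generalized hybrid with regular PC components, all solutions converge to $x^*$.*

*If (a) fails, some such hybrid has a compact forward invariant set in $\mathbb X^\circ\setminus\{x^*\}$ with nonempty interior. When $n=3$, this set contains a periodic orbit.*

Each component of that hybrid, used alone, converges to $x^*$ from every initial state. The implication from (a) to (b) is the standard potential argument of [11].

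## 6 Auxiliary Results and Proofs

The first lemma adapts the necessary conditions of [10] to Definition 1.

**Lemma 1.** *Let $\mathcal T$ be δ-passive and let $p\notin\mathbb D$.*

*(i) For every $x$, $\partial_p\mathcal S(x,p)=\mathcal V(x,p)$, and (3) holds.*

*(ii) Along solutions with constant payoff $p$,*
$$\mathcal S(x(t),p)-\mathcal S(x(0),p)\le-\int_0^t\mathcal P(x(s),p)\,ds.$$

*Proof.* Part (ii) is (1) with $\dot p=0$. For (i), let $p+y$ lie in the same connected component of $\mathbb R^n\setminus\mathbb D$ as $p$. This component is convex. Start at $x$ and move the payoff linearly from $p$ to $p+y$ in time $T$. Integrating (1) and letting $T\to0$ gives
$$\mathcal S(x,p+y)-\mathcal S(x,p)\le\int_0^1y^\top\mathcal V(x,p+sy)\,ds.$$
Exchanging the endpoints gives equality, so $\partial_p\mathcal S=\mathcal V$. Formula (3) follows because $\mathcal S(x,0)=0$ and $sp\notin\mathbb D$ for $s>0$. ∎

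### 6.1 The Building Block

Fix three distinct strategies $i,j,l$ and constants $c>0$ and $L,\Omega\ge1$. Put
$$v=e_j-e_i,\qquad r=p_j-p_i,\qquad q=\frac{p_l-p_i}{\Omega},\qquad \varrho=\sqrt{r^2+q^2}.$$

A *profile* is a smooth function $\lambda:\mathbb X\times\mathbb R^n\to[0,1]$ that is unchanged when a multiple of $\mathbf 1$ is added to $p$, is supported in $\{r\ge2c,\ |q|\le2r\}$, and satisfies on its support
$$|\partial_x\lambda|\le L,\qquad |p^\top\partial_p\lambda|\le L,\qquad |\partial_p\lambda|\le\frac Lr,\qquad \Big|\frac{\partial\lambda}{\partial p_l}\Big|\le\frac L{\Omega r}.\tag{4}$$
We will construct regular rules whose average storage function is close to $x_i\lambda$. Fix $\eta\in(0,\frac14]$ and $d\in(0,\frac1n)$.

**A background rule.** Let $y(x,p)$ be the maximizer in
$$\mathcal S^{\rm b}(x,p)=\max\Big\{y^\top\hat p-\tfrac c2|y|^2:\ y\ge0,\ \mathbf 1^\top y\le1\Big\}.$$
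It is the projection of $\hat p/c$ onto the constraint set. Hence it is locally Lipschitz, and $y=[\hat p-\nu\mathbf 1]_+/c$ for some $\nu\ge0$. Put $\Phi=\mathbf 1^\top y\in[0,1]$. The rule $\mathcal T^{\rm b}_{gh}=y_h$ has EDM $\mathcal V^{\rm b}=y-\Phi x$, and
$$\partial_p\mathcal S^{\rm b}=\mathcal V^{\rm b},\qquad\partial_x\mathcal S^{\rm b}=-\Phi p,\qquad p^\top\mathcal V^{\rm b}=y^\top\hat p\ge\mathcal S^{\rm b}.\tag{5}$$
Both $y$ and $\mathcal S^{\rm b}$ vanish exactly when $x\in\mathfrak B(p)$, so this rule is regular and PC. Furthermore,
$$r>c\ \Longrightarrow\ y_i=0,\tag{6}$$
since otherwise $y_j=y_i+r/c>1$.

**An oscillating factor.** Choose $m$ such that $\mu:=4^{-m}\binom{2m}m\le\eta$. For $\ell\in[\eta,1-\eta]$, define
$$w(\theta,\ell)=(1-\ell)\cos^{2m}\theta+\ell\,(1-\sin^{2m}\theta)\in[0,1].$$
With $z=\cos^2\theta$, its partial derivatives satisfy
$$w_\ell=1-z^m-(1-z)^m\le2^{m-2}|\sin2\theta|,$$
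$$|w_\theta|=m|\sin2\theta|\big((1-\ell)z^{m-1}+\ell(1-z)^{m-1}\big)\ge m\eta2^{1-m}|\sin2\theta|.$$
Consequently, for a constant $C_0$ depending only on $\eta$ and $m$,
$$0\le w_\ell\le\min\{1,\ C_0|w_\theta|\}.\tag{7}$$
Since $w$ is a trigonometric polynomial of degree at most $m$ in $2\theta$,
$$\frac1{m+1}\sum_{k=0}^mw\Big(\theta+\frac{\pi k}{m+1},\ell\Big)=\mu+(1-2\mu)\ell.\tag{8}$$

**Cutoffs.** Let $\beta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,d/2]$ and to $1$ on $[d,\infty)$. Put $A(x)=\prod_h\beta(x_h)$.

Let $\Psi_0$ be smooth and nondecreasing, zero on $(-\infty,c]$, positive on $(c,\infty)$ and equal to $1$ on $[2c,\infty)$. We also require $\Psi_0'/\Psi_0\to\infty$ as $r\downarrow c$, which holds if $\Psi_0=e^{-1/(r-c)}$ just to the right of $c$. Put $\Psi(r)=(1+\eta r)\Psi_0(r)$.

**The components.** Put $\Lambda=1+5LC_0$, and let $N,\varepsilon>0$ be parameters. For $k=0,\dots,m$ and $r>0$, define
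$$\theta^k=Nx_l-\Lambda\arctan\frac qr+\frac{\pi k}{m+1},$$
$$W^k=\eta+1-\beta(x_j)+A(x)\,w\big(\theta^k,\ \eta+(1-2\eta)\lambda\big),$$
$$R^k=x_i\Psi(r)W^k.$$
Extended by zero, $R^k$ is smooth on $\mathbb X\times\mathbb R^n$. Since $Aw\le\beta(x_j)$, we have $\eta\le W^k\le1+\eta$. Differentiating gives
$$\partial_pR^k=x_iW^k\Psi'\,v+\Psi\,a,\qquad a=-\Lambda s\,\zeta+u\,\partial_p\lambda,\tag{9}$$
where
$$s=x_iAw_\theta,\qquad u=(1-2\eta)x_iAw_\ell,\qquad \zeta=\frac{r(e_l-e_i)/\Omega-qv}{\varrho^2}.$$
The vector $a$ lies in $\mathbb{TX}$ and vanishes unless $x\in\mathbb X_{d/2}$.

Define $\mathcal T^k$ by adding the following rates to $\varepsilon\mathcal T^{\rm b}$ when $r>c$:

- the rate $W^k\Psi'$ from $i$ to $j$;
- for each $h\ne i$, the rate $\Psi[a_h]_+/x_i$ from $i$ to $h$ and the rate $\Psi[-a_h]_+/x_h$ from $h$ to $i$.

The last two rates are read as zero outside $\mathbb X_{d/2}$. The rule $\mathcal T^k$ is locally Lipschitz. By (9), its EDM is
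$$\mathcal V^k=\partial_p\mathcal S^k,\qquad\text{where }\ \mathcal S^k=\varepsilon\mathcal S^{\rm b}+R^k.$$

**Lemma 2.** *For all sufficiently large $N$, and then all sufficiently small $\varepsilon$, the rules $\mathcal T^0,\dots,\mathcal T^m$ are regular. They are PC if $p^\top\partial_p\lambda\ge0$ everywhere.*

*Proof.* See the Appendix. ∎

By (8), on $\mathbb X_d$ and for $r>0$ the average of the $W^k$ is $\kappa_0+\kappa_1\lambda$, where
$$\kappa_0=\eta+\mu+(1-2\mu)\eta\le3\eta,\qquad\kappa_1=(1-2\mu)(1-2\eta)\in[1-4\eta,1].$$
On the support of $\lambda$ we have $\Psi=1+\eta r$ and $\Psi'=\eta$. Also, $\Psi'$ is bounded uniformly in $\eta$. Hence, on $\mathbb X_d$ and for bounded $p$,
$$\frac1{m+1}\sum_{k=0}^m\mathcal V^k=\varepsilon\mathcal V^{\rm b}+x_i\big[\Psi'(\kappa_0+\kappa_1\lambda)v+\kappa_1\Psi\,\partial_p\lambda\big]=x_i\partial_p\lambda+O(\eta+\varepsilon).\tag{10}$$
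The implied constant does not depend on $\eta$, $N$ or $\varepsilon$.

### 6.2 Proof of Theorem 1

*Necessity.* Let $\mathcal V^{(\nu)}\to\mathcal V$ be EDMs of generalized hybrids. Let $\mathcal S^{(\nu)}\ge0$ be the corresponding weighted sums of storage functions, and define $\mathcal S$ from $\mathcal V$ by (3).

By Lemma 1 and continuity, $\mathcal S^{(\nu)}\to\mathcal S$ uniformly on compact sets, so $\mathcal S\ge0$. Each $\mathcal S^{(\nu)}(x,\cdot)$ is locally Lipschitz with gradient $\mathcal V^{(\nu)}(x,\cdot)$ almost everywhere. Hence $\partial_p\mathcal S=\mathcal V$ in the sense of distributions, and also classically because $\mathcal V$ is continuous. If the components are PC, the inequality $p^\top\mathcal V^{(\nu)}\ge0$ passes to the limit.

*Sufficiency.* In case (b), formula (3) shows that the primitive $\mathcal S$ is nonnegative and nondecreasing along rays in $p$. So in both cases $\mathcal S\geq 0$. Since $\mathbf 1^\top\mathcal V=0$, we may regard $\mathcal S$ as a function of $p\in\mathbb{TX}$. It has a minimum at $p=0$, so $\mathcal V(x,0)=0$. Fix a set $\mathbb X_d\times\{|p|\le\rho\}$ on which $\mathcal V$ is to be approximated.

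**Step 1: smoothing.** Let $\mathcal S_1(x,p)$ be the average of $\mathcal S(x+z,Gp)$ against a smooth probability density supported near $(z,G)=(0,I)$ in $\mathbb{TX}\times GL(\mathbb{TX})$. This function is smooth for $x\in\mathbb X_{d/2}$ and $p\ne0$. As the support of the density shrinks, $\partial_p\mathcal S_1\to\mathcal V$ uniformly on the chosen set. Now put
$$\tilde{\mathcal S}(x,p)=\chi(x)\,h_1\!\Big(\frac{|p|}{\sigma}\Big)\,\mathcal S_1\Big(x,\ h_2(|p|)\frac p{|p|}\Big),$$
with smooth cutoffs chosen as follows:

- $\chi\ge0$ equals $1$ on $\mathbb X_d$ and is supported in $\mathbb X_{d/2}$;
- $h_1$ is nondecreasing, zero on $[0,1]$ and one on $[2,\infty)$;
- $h_2$ is nondecreasing, is the identity on $[0,\rho]$, and is eventually constant.

As $p\to0$, we have $\partial_p\mathcal S_1\to0$ and $\mathcal S_1=o(|p|)$, uniformly on $\mathbb X_d$. The factor $h_1$ therefore changes the gradient by $o(1)$ as $\sigma\to0$. Thus $\partial_p\tilde{\mathcal S}$ can be made as close to $\mathcal V$ as desired on the chosen set.

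The function $\tilde{\mathcal S}$ is smooth and nonnegative. It vanishes for small $|p|$ and near the boundary of $\mathbb X$, and it is constant along rays for large $|p|$. In case (b) it is nondecreasing along rays.

**Step 2: decomposition into profiles.** The open cones
$$\big\{p:\ p_j-p_i>\tfrac12(\max_hp_h-\min_hp_h)\big\},\qquad i\ne j,$$
cover $\mathbb{TX}\setminus\{0\}$. Let $\chi_{ij}(p)$ be a smooth partition of unity subordinate to them and constant along rays. For a large constant $\alpha$, put
$$\lambda_{ij}=\frac{\chi_{ij}\tilde{\mathcal S}}{\alpha x_i}\in[0,1],$$
and extend this function to $p\in\mathbb R^n$ by invariance under adding multiples of $\mathbf 1$.

Pick any $l\notin\{i,j\}$ and take $\Omega=1$. On the support of $\lambda_{ij}$ we have $|q|\le2r$, and $r$ is bounded away from zero. The bounds (4) hold for some $L$, by compactness for bounded $p\in\mathbb{TX}$ and by homogeneity for large $p$. So $\lambda_{ij}$ is a profile, and in case (b) it satisfies $p^\top\partial_p\lambda_{ij}\ge0$.

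We have $\partial_p\tilde{\mathcal S}=\alpha\sum_{i\ne j}x_i\partial_p\lambda_{ij}$. Applying Lemma 2 and (10) to each term completes the proof. ∎

### 6.3 Proof of Theorem 2

A sum of limits is a limit, so it suffices to treat a rule with a single nonzero entry $\mathcal T_{ij}=\tau(x,r)$. By approximation and scaling, we may assume that $\tau\ge0$ is smooth with compact support in $\mathbb X\times[2c,\infty)$ for some $c>0$, and that
$$f(x,r):=\int_0^r\tau(x,r_1)\,dr_1\le1.$$
Let $\varpi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Choose $l\notin\{i,j\}$ and put $\lambda=f(x,r)\,\varpi(q/r)$ for $r>0$, and $\lambda=0$ otherwise. We have
$$\partial_p(q/r)=\frac{e_l-e_i}{\Omega r}-\frac{q}{r^2}v,\qquad p^\top\partial_p\lambda=r\tau\varpi\ge0.$$
It follows that $\lambda$ is a profile with a constant $L$ that is *independent of $\Omega$*. Hence $\Lambda$ is also independent of $\Omega$.

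Fix $\mathbb X_d$, a bounded set of payoffs, and $\eta$. Where $r\le c$, all rates of $\mathcal T^k$ are $O(\varepsilon)$ and $\tau=0$. Where $r>c$, for large $\Omega$ we have $|q|<r$, so that $\partial_p\lambda=\tau v$, and also $|\zeta|=O(1/\Omega)$. Thus
$$a=u\tau v+O(1/\Omega),\qquad u\tau\ge0,$$
uniformly in $N$. All entries of $\mathcal T^k$ other than the $(i,j)$ entry are therefore $O(1/\Omega+\varepsilon)$, and
$$\mathcal T^k_{ij}=W^k\Psi'+(1-2\eta)\Psi w_\ell\,\tau+O(1/\Omega+\varepsilon).$$
By (8), the average of $w_\ell$ over $k$ is $1-2\mu$. So the average of $\mathcal T^k_{ij}$ is
$$\Psi'(\kappa_0+\kappa_1\lambda)+\kappa_1\Psi\tau+O(1/\Omega+\varepsilon)=\tau+O(\eta)+O(1/\Omega+\varepsilon).$$
The constant in $O(\eta)$ is independent of the other parameters. Choose $\eta$ small, then $\Omega$ large, and then $N$ and $\varepsilon$ as in Lemma 2, with $\varepsilon$ small. ∎

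### 6.4 Proof of Theorem 3

Identify the state with $\xi=x_1$, and put $r=p_1-p_2$. Fix a component $k$ and a payoff vector with $r>0$.

For $\xi<1$ we have $\mathcal P^k>0$, so Lemma 1(ii) excludes rest points. Since $\mathcal V_1^k\ge0$ at $\xi=0$, continuity gives $\mathcal V_1^k>0$ on $[0,1)$. Changing variables in Lemma 1(ii) yields, for $\xi_0<\xi_1<1$,
$$\mathcal S^k(\xi_1,p)-\mathcal S^k(\xi_0,p)\le-\int_{\xi_0}^{\xi_1}\frac{\mathcal P^k}{\mathcal V_1^k}\,d\xi.\tag{11}$$

Now follow a solution of the hybrid. At almost every time $t$ with $r>0$ and $\xi<1$, the functions $x$, $p$ and $\mathcal S(x,p)$ are differentiable and $\dot\xi\ge\alpha_k\mathcal V_1^k>0$. Split the increment of $\mathcal S^k$ over $[t,t+h]$ into a change of $x$ followed by a change of $p$. By (11) and Lemma 1(i), it is at most
$$h\big(-\alpha_k\mathcal P^k+\dot p^\top\mathcal V^k\big)+o(h).$$
Multiplying by $\alpha_k$ and summing gives (1). The case $r<0$, $\xi>0$ is symmetric.

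At all remaining times, $x\in\mathfrak B(p)$. Then $\mathcal P=0$, and $\mathcal S(x,p)$ is at its minimum, so its derivative is zero whenever it exists and $t>0$. Also, either $r=0$ or $\xi\in\{0,1\}$. An absolutely continuous function has zero derivative almost everywhere on each level set. Hence $\dot x^\top\dot p=\dot\xi\,\dot r=0$ at almost all of these times, and (1) holds.

Finally, (11) and the necessity argument of §6.2, which is valid for every $n$, show that the primitive of any continuous limit is nonincreasing in $\xi$ when $r>0$. The replicator dynamics has primitive $\frac12\xi(1-\xi)r^2$, which is not. ∎

### 6.5 Proof of Proposition 1

Let $p\notin\mathbb D$. For any component, $\mathcal P^k(x,p)>0$ at every $x\in\mathbb X^\circ$. Follow the dynamics of that component backward from $x$ for a short time. By Lemma 1(ii), this produces nearby states at which $\mathcal S^k$ is strictly larger. Therefore $\mathcal S^k(\cdot,p)$ attains its maximum over $E$ on $\partial E$.

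Each $\alpha_k\mathcal S^k$ is at most the weighted sum of all the storage functions. So that sum satisfies the claimed inequality. Pass to the limit as in §6.2, and extend to $p\in\mathbb D$ by continuity. ∎

### 6.6 Proof of Theorem 4

Since $x^*$ is interior, $\mathcal F(x^*)$ is a multiple of $\mathbf 1$. By strict contractivity, $x^*$ is the only Nash equilibrium.

If (a) holds, the derivative of $\frac12(x-x^*)^\top M(x-x^*)$ along solutions is $\mathcal F(x)^\top\mathcal V(x,\mathcal F(x))$. For regular PC components this is positive at every $x\ne x^*$, which proves (b).

Suppose that (a) fails, which forces $n\ge3$. Equip $\mathbb{TX}$ with the inner product $\langle y,z\rangle=-\frac12(y^\top Mz+z^\top My)$. Then
$$\mathcal F(x^*+z)^\top y=-\langle z,y\rangle+\langle Hz,y\rangle\qquad(y\in\mathbb{TX})$$
for a nonzero skew-adjoint operator $H$. There is an $H$-invariant plane on which $H=\omega J$, with $\omega>0$ and $J$ a rotation through a right angle. Extend $J$ by zero on the orthogonal complement.

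Let $\Gamma$ be a small circle in this plane, centered at the origin, with $x^*+\Gamma\subset\mathbb X^\circ$. For $z$ near $\Gamma$, let $\pi(z)$ be the nearest point of $\Gamma$, and define
$$Z(x^*+z)=Jz-\big(z-\pi(z)\big).$$
On $x^*+\Gamma$ we have $\mathcal F^\top Z=\omega\langle z,z\rangle>0$. Since $z-\pi(z)$ is orthogonal to $Jz$, the distance to $x^*+\Gamma$ decays at unit exponential rate along $Z$. We can therefore choose a closed tube $U\subset\mathbb X^\circ\setminus\{x^*\}$ around $x^*+\Gamma$ such that $\mathcal F^\top Z>0$ on a neighborhood of $U$ and $Z$ points strictly inward on $\partial U$.

Let $\chi\ge0$ be a smooth cutoff supported in that neighborhood and equal to $1$ on $U$. Define
$$\mathcal S(x,p)=\chi(x)\frac{[p^\top Z(x)]_+^2}{2\,\mathcal F(x)^\top Z(x)},\qquad\mathcal V=\partial_p\mathcal S.$$
Then $\mathcal V$ is continuous and integrable, $p^\top\mathcal V\ge0$, and $\mathcal V(x,\mathcal F(x))=Z(x)$ on $U$.

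By Theorem 1(b), there is a generalized hybrid with regular PC components whose closed-loop vector field is as close to $Z$ on $U$ as we wish. Once it is close enough, it points strictly inward on $\partial U$ and has no zero in $U$. Thus $U$ is forward invariant and (b) fails. If $n=3$, the Poincaré–Bendixson theorem gives a periodic orbit in $U$. ∎

## 7 Case Study

The weighted congestion game simulated in [2] has three strategies and payoffs
$$\mathcal F(x)=-\begin{bmatrix}40&1/2&30\\10&1/2&0\\30&0&60\end{bmatrix}x-\begin{bmatrix}30\\55\\25\end{bmatrix}.$$
In the basis $e_1-e_2,\ e_3-e_2$ of $\mathbb{TX}$, the bilinear form of $-D\mathcal F$ has matrix
$$\begin{bmatrix}30&30\\20.5&60.5\end{bmatrix}.$$
This matrix is not symmetric, and its symmetric part is positive definite. The state $x^*=(239,80,161)/480$ gives all three strategies the same payoff, so it is an interior equilibrium.

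Theorem 4 therefore applies. There are finitely many Lipschitz PC rules, each of which steers this population to $x^*$ from every initial state, such that a population drawing among them with fixed probabilities has a periodic orbit. The convergence established in [2] thus depends on the particular classes mixed there. It does not follow from δ-passivity and positive correlation of the components.

## 8 Conclusions

With two strategies, the δ-passive rules form a convex cone. With three or more, the continuous interior limits of their mixtures are exactly the integrable dynamics with nonnegative primitive, and these include the replicator dynamics. Among affine strictly contractive games with an interior equilibrium, only potential games guarantee convergence for all mixtures of regular PC rules.

Two questions remain. Our approximations are not uniform up to the boundary of the simplex, and we have not determined the closure in that stronger topology. Also, our storage functions need not be convex in the payoffs, and we do not know which cone is generated by the δ-passive rules with convex storage.

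## Appendix: Proof of Lemma 2

We drop the index $k$. If $x\in\mathfrak B(p)$, then $x_i=0$ or $r\le0$, so $R=0$. Hence $\mathcal S=\varepsilon\mathcal S^{\rm b}+R$ is nonnegative and vanishes exactly when $x\in\mathfrak B(p)$. By (5),
$$\partial_x\mathcal S^\top\partial_p\mathcal S=-\varepsilon^2\Phi\,y^\top\hat p+\varepsilon\,Q_1+Q_2,\tag{A.1}$$
where
$$Q_1=-\Phi\,p^\top\partial_pR+\partial_xR^\top\mathcal V^{\rm b},\qquad Q_2=\partial_xR^\top\partial_pR.$$
The first term of (A.1) is negative when $x\notin\mathfrak B(p)$. It therefore suffices to prove that $\varepsilon Q_1+Q_2\le0$.

Both $Q_1$ and $Q_2$ vanish for $r\le c$, so assume $r>c$. Put $g=\Psi'/\Psi$. Then
$$g\ge\frac{\eta}{1+\eta r}\ge\frac{c_1}r,\quad\text{where } c_1=\frac{\eta c}{1+\eta c},\qquad\text{and}\qquad g\le\frac1r\ \text{ for }r\ge2c.\tag{A.2}$$
Below, $C$ denotes constants independent of $x$, $p$, $k$, $N$ and $\varepsilon$.

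**Step 1: the term $Q_2$.** We have
$$\partial_xR=\Psi\,\big(b+Ns\,e_l+u\,\partial_x\lambda\big),\qquad b=We_i+x_i\big(w\nabla A-\beta'(x_j)e_j\big),$$
with $|b|\le C$. Since $w\,\partial A/\partial x_j\le\beta'(x_j)$ and $\partial A/\partial x_i\ge0$,
$$v^\top b\le-W.$$
We also have $v^\top e_l=0$. This is where the third strategy is used: the fast variable $x_l$ is unaffected by the main flow from $i$ to $j$. Combining these facts with (9),
$$\frac{Q_2}{\Psi^2}\le-\eta^2x_ig+Ns\,a_l+\Big[x_iWg\,u\,v^\top\partial_x\lambda+(b+u\,\partial_x\lambda)^\top a\Big].\tag{A.3}$$

By (7), $0\le u\le\min\{x_i,\ C_0|s|\}$. The vector $\zeta$ satisfies
$$\zeta_l=\frac r{\Omega\varrho^2},\qquad|\zeta|\le\frac2\varrho,\qquad p^\top\zeta=0.$$
On the support of $\lambda$ we have $\varrho^2\le5r^2$. There, (4) and (A.2) give
$$\Big|\frac{\partial\lambda}{\partial p_l}\Big|\le5L\zeta_l,\qquad|\partial_p\lambda|\le\frac{\sqrt5L}\varrho,\qquad g\le\frac{\sqrt5}\varrho.$$
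Off the support, the derivatives of $\lambda$ vanish. The choice $\Lambda=1+5LC_0$ now yields
$$s\,a_l\le-s^2(\Lambda-5LC_0)\zeta_l=-\frac{s^2r}{\Omega\varrho^2}.$$
Also $|a|\le C|s|/\varrho$, and the bracket in (A.3) is at most $C|s|/\varrho$. Therefore
$$\frac{Q_2}{\Psi^2}\le-\eta^2x_ig-\frac{Nr}\Omega\Big(\frac{|s|}\varrho\Big)^2+C\,\frac{|s|}\varrho.$$

The last two terms vanish if $s=0$. In general, completing the square bounds their sum by $C^2\Omega/(4Nr)$. If $s\ne0$, then $x_i\ge d/2$, and (A.2) gives
$$\tfrac12\eta^2x_ig\ge\frac{\eta^2d\,c_1}{4r}.$$
Thus, for every $N\ge C^2\Omega/(\eta^2d\,c_1)$,
$$Q_2\le-\tfrac12\eta^2x_i\Psi\Psi'.\tag{A.4}$$
Fix such an $N$.

**Step 2: the term $Q_1$.** By (9), (4) and $p^\top\zeta=0$,
$$p^\top\partial_pR=x_iWr\Psi'+\Psi u\,p^\top\partial_p\lambda\ \ge\ x_i\big(\eta c\,\Psi'-L\Psi\big).\tag{A.5}$$
Next, $\partial_xR=\Psi(We_i+x_i\partial_xW)$, and $\partial_xW$ is bounded by a constant depending on $N$. We have $|\mathcal V^{\rm b}|\le2\Phi$, and (6) gives $\mathcal V_i^{\rm b}=-\Phi x_i\le0$. Hence, for some constant $C_N>0$,
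$$Q_1\le\Phi\,x_i\big(C_N\Psi-\eta c\,\Psi'\big).\tag{A.6}$$

Since $\Psi'/\Psi\to\infty$ as $r\downarrow c$, there is $r_0>c$ such that $Q_1\le0$ for $c<r\le r_0$. For $r>r_0$ we have $\Psi'\ge\eta\Psi_0(r_0)$. Then (A.4) and (A.6) give
$$\varepsilon Q_1+Q_2\le x_i\Psi\Big(\varepsilon C_N-\tfrac12\eta^3\Psi_0(r_0)\Big),$$
which is nonpositive for all small $\varepsilon$. This proves (2), so the rule is regular.

**Step 3: positive correlation.** If $p^\top\partial_p\lambda\ge0$, the equality in (A.5) gives $p^\top\partial_pR\ge0$. Then $p^\top\mathcal V\ge\varepsilon\,p^\top\mathcal V^{\rm b}>0$ whenever $x\notin\mathfrak B(p)$, and $\mathcal V=0$ otherwise. ∎
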